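# Social Sampling Without the Spectral Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dasgupta, Kumar, and Sivakumar bounded the number of samples needed by a poll in which respondents are drawn with probability proportional to degree and report on their neighbors. We give a short proof of their theorem from first principles. Each response is a neighborhood average, and expanding a single square shows that the worst function to average is an eigenvector of the two-step average. The proof needs no variance formula, no matrix deflation, and no eigenbasis.

The result holds for every real-valued attribute on every finite undirected network without isolated nodes. Its network parameter is the second largest eigenvalue *in absolute value* of the normalized adjacency matrix. The original proof also requires this reading, and we show that the statement is false if the eigenvalues are ordered by signed value.

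**Categories and Subject Descriptors:** G.3 [Probability and Statistics]

**Keywords:** Polling, Social networks, Variance bounds

## 1. INTRODUCTION

A pollster who asks people about their friends learns about many individuals in one interview. The answers are distorted, however, since popular people are reported more often and friends may resemble one another. Dasgupta, Kumar, and Sivakumar [2] showed that suitable weights remove the first effect and that one eigenvalue of the network limits the second. The purpose of this note is to reach their conclusion with as little machinery as possible.

**The framework.** An undirected network has $n$ nodes, $m$ edges, and no isolated nodes. Node $v$ has degree $d_v$ and holds a value $f(v)$, and we want the average $\bar f$ of these values. The Ideal estimator of [2] draws a respondent $u$ with probability $p_u=d_u/2m$, collects the sum of $f(v)/d_v$ over the neighbors $v$ of $u$, and divides it by $np_u$. The main theorem of that paper [2, Theorem 4] states that for binary $f$, the mean of

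$$\left\lceil \frac{4m\lambda^2\,\|D^{-1/2}f\|^2}{n^2\epsilon^2\delta}\right\rceil \tag{1}$$

independent responses is within $\epsilon$ of $\bar f$ with probability at least $1-\delta$. Here $D$ is the diagonal matrix of degrees and $\lambda$ is the second eigenvalue of the normalized adjacency matrix $L$.

**Negative eigenvalues.** The meaning of "second" needs care. The parameter is introduced in [2] as the second largest eigenvalue of $L$, but the proof there takes its square to be the second largest eigenvalue of $L^2$. These differ when $L$ has a large negative eigenvalue. We use the latter meaning, so that $\lambda$ is the second largest absolute value of an eigenvalue. With the former meaning the statement fails, even on a connected, regular, non-bipartite network (Section 3.3).

**Main results.** We prove the theorem in three steps:

1. Averaging over neighbors is a symmetric operation, and so it preserves means (Lemma 1).
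2. It multiplies the variance of any function by at most $\lambda^2$. To see this, we take a worst function and expand one square (Lemma 2).
3. A response is the neighborhood average of the function $v\mapsto f(v)/(np_v)$, whose mean is $\bar f$. Chebyshev's inequality then completes the proof (Theorem 3).

The argument allows real-valued $f$ and does not assume that the network is regular, connected, or non-bipartite. It gives (1) with 2 in place of 4, though this only reflects a spare factor in the use of Chebyshev's inequality in [2]. The volume estimate of [2] follows as a special case.

## 2. RELATED WORK

The proof in [2] first computes the mean and the second moment of a response as matrix expressions. It then rewrites the variance as a quadratic form in $L^2$ minus a rank-one matrix and recognizes that matrix as the projection onto a top eigenvector. Finally, it invokes the fact that the norm of a symmetric matrix is its largest absolute eigenvalue. Nettasinghe and Krishnamurthy [7] follow the same steps for a related poll, and they state their bound with the second singular value, as we do. Our proof omits these matrix computations and establishes on the spot the one link between norms and eigenvalues that it needs.

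On regular expanders, sampling the neighbors of a random node was analyzed by Goldreich and Wigderson [4]. Agrawal [1] treats this sampler for functions of bounded variance, and Dinur et al. [3] derive a sampling bound for weighted graphs from an expander mixing lemma. The reweighting $f(v)/(np_v)$ goes back to Hansen and Hurwitz [5]. Rohe [9] combines it with an eigenfunction expansion to study respondent-driven sampling.

The inequality in Lemma 2 is classical: it is the variance contraction of a reversible Markov chain, as in Levin and Peres [6, Chapter 12]. It also gives the shortest other route to the theorem that we know. That route applies the spectral theorem to $L$, converts the result into an orthonormal eigenbasis for the chain, and expands a function and its average in this basis. We replace all of this by one maximization, whereas the usual variational proof of the spectral theorem performs one for each eigenvector. If the eigenbasis is taken as given, the two routes have comparable length, so our saving over this route lies in what must be proved beforehand.

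The maximization device is not ours either. It is the standard way to find one eigenvalue of a compact symmetric operator (see Teschl [10, Chapter 5]), and Rényi [8] characterized maximal correlation by a similar eigenvalue equation. Our contribution is to reduce the whole analysis of the Ideal estimator to this device, and to show which eigenvalue the theorem must use.

## 3. ALGORITHMS

### 3.1 Notation

Let $G=(V,E)$ be a finite simple undirected graph with $n\ge2$ nodes and $m$ edges. Write $N(u)$ for the neighborhood of $u$, and assume that $d_u=|N(u)|\ge1$ for every $u$. Put $p_u=d_u/2m$. For $h:V\to\mathbb R$, define

$$\mathbb E[h]=\sum_u p_u\,h(u),\qquad (Mh)(u)=\frac1{d_u}\sum_{v\in N(u)}h(v).$$

Thus $M=D^{-1}A$, where $A$ is the adjacency matrix, and $M$ fixes the constant function $\mathbf 1$. For the attribute $f:V\to\mathbb R$ we have $\bar f=\frac1n\sum_v f(v)$ and $\|D^{-1/2}f\|^2=\sum_v f(v)^2/d_v$.

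The matrix $L=D^{-1/2}AD^{-1/2}=D^{1/2}MD^{-1/2}$ has the same eigenvalues as $M$. List them with algebraic multiplicity as $\mu_1=1,\mu_2,\dots,\mu_n$, and set

$$\lambda=\max_{i\ge2}|\mu_i|.$$

Averaging cannot increase $\max_u|h(u)|$, so every $|\mu_i|\le1$ and $\lambda$ is the second largest absolute value. The eigenvalues of $M^2$ are $1,\mu_2^2,\dots,\mu_n^2$. Hence, for real $\rho$,

$$\text{if } M^2w=\rho w \text{ for a nonconstant } w,\text{ then } \rho\le\lambda^2. \tag{2}$$

Indeed, $\rho=\mu_i^2$ for some $i\ge2$. This is immediate if $\rho\neq1$. If $\rho=1$, the independent eigenvectors $\mathbf 1$ and $w$ force $1$ to occur twice in the list.

### 3.2 Estimating size

We recall the estimator of [2] with degree-proportional sampling.

---

**Algorithm 1** Ideal size estimator [2].

**Require:** Graph $G$, attribute $f$, integer $r\ge1$.

1. Draw $u_1,\dots,u_r$ independently from the distribution $p$.
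2. From each sampled node $u$, obtain the response $F(u)=\frac{1}{np_u}\sum_{v\in N(u)}f(v)/d_v$.
3. Output $\hat f=\frac1r\sum_{i=1}^rF(u_i)$.

---

We begin by recording that friendship is mutual.

**LEMMA 1.** *For all $g,h:V\to\mathbb R$, we have $\mathbb E[g\cdot Mh]=\mathbb E[h\cdot Mg]$. In particular, $\mathbb E[Mh]=\mathbb E[h]$.*

PROOF. Both sides equal $\frac1{2m}\sum g(u)h(v)$, where the sum is over ordered pairs $(u,v)$ of adjacent nodes. For the second claim, take $g=\mathbf 1$. □

The next lemma is the heart of the proof.

**LEMMA 2.** *If $\mathbb E[h]=0$, then $\mathbb E[(Mh)^2]\le\lambda^2\,\mathbb E[h^2]$.*

PROOF. The functions $w$ with $\mathbb E[w]=0$ and $\mathbb E[w^2]=1$ form a nonempty compact set. Choose one that maximizes $\mathbb E[(Mw)^2]$, and call the maximum $\rho$. By scaling, $\mathbb E[(Mh)^2]\le\rho\,\mathbb E[h^2]$ for every $h$ of mean zero, so it suffices to show that $\rho\le\lambda^2$.

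By Lemma 1, $Mw$ has mean zero, and so $\mathbb E[(M^2w)^2]\le\rho\,\mathbb E[(Mw)^2]=\rho^2$. The same lemma gives $\mathbb E[w\cdot M^2w]=\mathbb E[(Mw)^2]=\rho$. Therefore

$$\mathbb E\big[(M^2w-\rho w)^2\big]\le\rho^2-2\rho^2+\rho^2=0.$$

Thus $M^2w=\rho w$, and (2) gives $\rho\le\lambda^2$. □

The theorem now follows by a substitution.

**THEOREM 3.** *Let $G$ and $\lambda$ be as in Section 3.1, and let $f:V\to\mathbb R$. The output of Algorithm 1 has mean $\bar f$ and satisfies*

$$\operatorname{var}(\hat f)\le\frac{\lambda^2}{r}\left(\frac{2m}{n^2}\|D^{-1/2}f\|^2-\bar f^{\,2}\right). \tag{3}$$

*Consequently, for $\epsilon>0$ and $0<\delta<1$, we have $|\hat f-\bar f|<\epsilon$ with probability at least $1-\delta$ whenever the positive integer $r$ satisfies*

$$r\ge\frac{2m\lambda^2\|D^{-1/2}f\|^2}{n^2\epsilon^2\delta}.$$

PROOF. Let $g(v)=\frac{f(v)}{np_v}=\frac{2m}{n}\cdot\frac{f(v)}{d_v}$. From the definitions,

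$$F=Mg,\qquad \mathbb E[g]=\bar f,\qquad \mathbb E[g^2]=\frac{2m}{n^2}\|D^{-1/2}f\|^2.$$

By Lemma 1, a response has mean $\bar f$. Since $F-\bar f=M(g-\bar f)$, Lemma 2 bounds its variance by $\lambda^2\,\mathbb E[(g-\bar f)^2]=\lambda^2(\mathbb E[g^2]-\bar f^{\,2})$. Averaging $r$ independent responses divides the variance by $r$, which gives (3). Finally, Chebyshev's inequality gives $\Pr[|\hat f-\bar f|\ge\epsilon]\le\operatorname{var}(\hat f)/\epsilon^2\le\delta$. □

In particular, the sample size (1) suffices, which is Theorem 4 of [2]. If (1) evaluates to zero, as it does for $f=0$, a single sample is exact.

### 3.3 The effect of negative eigenvalues

Let $\lambda_2$ be the second largest eigenvalue of $L$ in signed order. By Theorem 3, we may replace $\lambda$ with $\lambda_2$ in (1) whenever $\lambda^2\le2\lambda_2^2$. The following example shows that we may not do so in general. It also shows that (3) can be tight for a binary attribute.

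**FACT 4.** *There is a connected, regular, non-bipartite graph with a binary attribute $f$ for which (3) is an equality, and for which Algorithm 1 fails with probability one when $\epsilon=\delta=1/10$ and $r$ is given by (1) with $\lambda_2$ in place of $\lambda$.*

PROOF. For $a\ge3$, let $V=\{1,2,3\}\times\{1,\dots,a\}$, and join two nodes when they differ in both coordinates. This graph is connected, contains triangles, and is regular of degree $2(a-1)$. Writing $J_k$ for the $k\times k$ all-ones matrix, we have

$$L=\frac{J_3-I}{2}\otimes\frac{J_a-I}{a-1}.$$

Its eigenvalues are $1$ (once), $\frac1{2(a-1)}$, $-\frac1{a-1}$, and $-\frac12$. Hence $\lambda_2=\frac1{2(a-1)}$, while $\lambda=\frac12$.

Let $f$ indicate the nodes whose first coordinate is 1. Then $\bar f=\frac{2m}{n^2}\|D^{-1/2}f\|^2=\frac13$. These nodes respond $0$ and all others respond $\frac12$. A response therefore has variance $\frac1{18}=\frac14\left(\frac13-\frac19\right)$, so (3) is an equality.

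With $\lambda_2$ in place of $\lambda$, expression (1) becomes $\lceil 1/(6(a-1)^2\epsilon^2\delta)\rceil$. For $\epsilon=\delta=1/10$ and $a\ge14$, this equals 1. But a single response always misses $\bar f$ by at least $\frac16>\epsilon$. □

Since $a$ can be arbitrarily large, no larger constant in (1) repairs the signed version.

### 3.4 Estimating volume

For binary $f$, the volume problem of [2] asks for the share $q=\frac1{2m}\sum_v d_vf(v)$ of the total degree held by nodes with the attribute. Under degree-proportional sampling, the estimator proposed there is $\hat q=\frac1r\sum_i(Mf)(u_i)$. Since Theorem 3 allows real values, the guarantee for this estimator [2, Theorem 12] needs no separate calculation.

**COROLLARY 5.** *Let $G$, $\lambda$, $\epsilon$, and $\delta$ be as in Theorem 3, and let $f$ be binary. If $r\ge\lambda^2/(4\epsilon^2\delta)$ is a positive integer, then $|\hat q-q|<\epsilon$ with probability at least $1-\delta$.*

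PROOF. Run Algorithm 1 on the attribute $v\mapsto np_vf(v)$, whose average is $q$. The function $g$ in the proof of Theorem 3 is then $f$, so the output is $\hat q$ and $\mathbb E[g^2]=q$. By (3), $\operatorname{var}(\hat q)\le\lambda^2q(1-q)/r\le\lambda^2/(4r)$. Now apply Chebyshev's inequality. □

## 4. CONCLUSIONS

Under degree-proportional sampling on an undirected network, the guarantee for the Ideal estimator follows from the symmetry of edges, one maximization, and Chebyshev's inequality. The proof also explains which eigenvalue matters. The worst function is an eigenvector of the *two-step* average, so a large negative eigenvalue can harm a poll as much as a large positive one.
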